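# Gaussian limit and coverage of a quasi-Bayesian model in every norm for precision matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-posterior of Zhang, Yao and Ghosh (2021) for a sparse precision matrix multiplies $p$ regression posteriors. Each factor is correctly specified, but all are computed from the same data. We ask in which norms this product contracts, and in which norms its credible balls cover the truth. We construct one Gaussian coupling that is accurate in every norm. It requires essentially $d\log p=o(n)$, where $d$ is the maximum degree, so the numbers of nodes and edges may far exceed $n$. It gives a contraction rate in every norm. When the edges are detectable, it has three further consequences. With a flat slab prior, the rate is minimax in all norms at once. Uncorrected 95% credible balls in the $\ell_1$ operator norm have limiting coverage at least 94.8%, whereas Frobenius balls of symmetrized draws can have limiting coverage zero. Finally, restoring the dependence between columns gives the correct radius, to first order, in every norm.

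**Keywords:** Bernstein–von Mises theorem, credible sets, shrinkage priors, pseudo-likelihood.

## 1 Introduction

The precision matrix of a Gaussian vector records which variables are conditionally dependent, and how strongly. Any statement about the accuracy of the whole matrix needs a norm. Eigenvalues call for the spectral norm, node strengths for the $\ell_1$ operator norm, and the connectivity between two groups for the sum of a block of entries. The theory has mostly been developed one norm at a time.

On the frequentist side, Yuan (2010) and Sun and Zhang (2013) obtained operator norm rates for nodewise regression. Ren et al. (2015) and Janková and van de Geer (2017) proved asymptotic normality of single entries. Simultaneous inference, as in Klaassen et al. (2018), rests on Gaussian approximation over rectangles and related sets; see Chernozhukov et al. (2026) for recent bounds. General couplings in $\ell_q$ norms carry powers of the dimension (Cattaneo et al., 2026). Ma and Wu (2015) found minimax rates in all unitarily invariant norms for several matrix models, but not limit laws.

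On the Bayesian side, Gaussian approximations to the posterior of one sparse regression are due to Castillo et al. (2015) and Song and Liang (2017). In fixed dimension, a pseudo-likelihood posterior generally has the wrong covariance and can be adjusted by a sandwich formula (Ribatet et al., 2012; Stoehr and Friel, 2015; Miller, 2021). These results do not describe $p$ dependent regressions with more parameters in total than observations.

That is the situation of the quasi-posterior of Zhang, Yao and Ghosh (2021), who list credible regions among its advantages. It has the right model for each column and ignores the dependence between columns. Which norms notice?

We answer by approximating the sampling error and the posterior spread by two Gaussian matrices. They have the same column marginals and differ only in the dependence between columns. The approximation holds in every norm, even where approximation over convex sets is false. We know of no earlier limit theorem of this kind for sparse precision matrices. It relies on the exact unbiasedness of nodewise least squares, and its analogue for the full likelihood fails.

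Section 2 describes the model and the closest work. Section 3 states the results, and Section 4 works out an example. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Methodology

The rows of $Y\in\mathbb R^{n\times p}$ are independent $N(0,\Sigma)$, and $\Omega_*=\Sigma^{-1}=(\omega_{ij})$. The diagonal of $\Omega_*$ is known and scaled to one. Column $j$ has $s_j$ nonzero off-diagonal entries. Put
$$d=\max(1,s_1,\dots,s_p),\qquad S^*=\textstyle\sum_js_j,\qquad m=np,\qquad L=\log m .$$
On matrices $B$ with unit diagonal, not necessarily symmetric, the quasi-posterior is
$$\Pi(dB\mid Y)\propto\exp\{-\tfrac12\|YB\|_F^2\}\prod_{i\ne j}\pi(dB_{ij}).\tag{1}$$

### 2.1 Related Work on Quasi-Bayesian Precision Matrix Estimation

Atchadé (2019) introduced this scheme with spike-and-slab priors. Zhang, Yao and Ghosh (2021) used continuous shrinkage priors. When $p\log p$ and $S^*\log p$ are $o(n)$, they gave the Frobenius rate $\sqrt{S^*\log p/n}$. After a symmetrization in the $\ell_1$ operator norm, they gave the spectral rate $d\sqrt{\log p/n}$.

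Atchadé and Bhattacharyya (2019, Theorem 7) proved a Bernstein–von Mises theorem for sparse quasi-posteriors. It describes the posterior around its centre, not the joint sampling law of the $p$ centres. Their selection result requires every signal to exceed the $\ell_2$ contraction rate, and they leave weaker signals as a problem. Theorem 1 below supplies the joint law and allows weak signals, at the cost of an explicit remainder.

### 2.2 The Shrinkage Priors

We assume that there are $0\le a\le m^{-4}$ and constants $c_0,\ell\ge0$ such that $\pi$ has a density on $n^{-1/2}\le|x|\le2$ and
$$\pi(|x|>a)\le m^{-25},\qquad \pi(x)\ge m^{-c_0},\qquad \Big|\log\frac{\pi(x)}{\pi(y)}\Big|\le\ell\,\Big|\log\frac xy\Big|.\tag{2}$$
The last two conditions apply to $x,y$ of the same sign in that range. The first two are the concentration and thickness conditions of Song and Liang (2017), with exponents that we have not optimized.

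The *flat slab* prior is $(1-m^{-25})\pi_0+m^{-25}\mathrm{Unif}[-2,2]$, where $\pi_0$ is any law on $[-a,a]$. It satisfies (2) with $\ell=0$.

The *horseshoe* with global scale $m^{-30}$ satisfies (2) with $a=m^{-4}$ and $\ell=2$. This follows because its unit-scale density is proportional to $\int_0^\infty e^{-s}(s+x^2/2)^{-1}ds$. Neither prior uses information about the graph.

## 3 Contraction and Coverage Results

We write $a_n\prec b_n$ if $a_n/b_n\to0$. The Euclidean norm is $|\cdot|$. The spectral, maximum entry and maximum column sum norms are $\|\cdot\|_2$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{\ell_1}$. An unmarked $\|\cdot\|$ is **any deterministic seminorm**, which may depend on $n$ and $\Omega_*$.

Column $j$ of $A$ is $A_j$, the columns in a set $T$ form $A_T$, and $A^s=(A+A^T)/2$. Constants $c,C$ depend only on $c_0$ and on $k$ below, and $n$ is taken sufficiently large. Our conditions are as follows, with $M$ a sufficiently large constant.

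- $C(1)$: $\Lambda:=(d+L)L\prec n$.
- $C(2)$: The eigenvalues of $\Omega_*$ lie in $[k,1/k]$ for a fixed $k>0$.
- $C(3)$: For each $j$, a set $N_j$ of neighbours of $j$ and a real $t_j\in[0,d]$ satisfy
$$s_j-|N_j|\le t_j,\qquad \min_{i\in N_j}n\omega_{ij}^2\ge M(1+t_j)L,\qquad \sum_{i\in N_j}\frac{\ell^2}{n\omega_{ij}^2}\le t_jL .$$

Condition $C(3)$ only divides the edges into strong and weak ones. It always holds with $N_j=\emptyset$ and $t_j=s_j$. Let $\bar t=\max_jt_j$, and let $\omega_{\min}$ be the smallest nonzero $|\omega_{ij}|$. For the flat slab we may take $\bar t=0$ as soon as $n\omega_{\min}^2\ge ML$.

Let $\mathcal V$ be the space of matrices supported on $\{(i,j):i\in N_j\}$, and let $\mathcal P$ be the orthogonal projection onto it. Let $\Gamma$ be standard Gaussian in $\mathcal V$, and put
$$w=\mathbb E\|\Gamma\|,\qquad w^s=\mathbb E\|\Gamma^s\| .$$
Define operators on $\mathcal V$ by $\mathcal HA=\mathcal P(\Sigma A)$ and $\hat{\mathcal H}A=\mathcal P(Y^TYA)/n$. Both act column by column. Let $\Xi=\sqrt2\,Z_0^s$, where $Z_0$ is $p\times p$ with independent standard normal entries. Set
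$$\Delta=-\tfrac1n\hat{\mathcal H}^{-1}\mathcal P(Y^TY\Omega_*),\qquad \mathbf S=\mathcal H^{-1}\mathcal P(\Sigma^{1/2}\Xi\,\Omega_*^{1/2}),\qquad \mathbf Q=\mathcal H^{-1/2}\Gamma .\tag{3}$$

When all edges are strong, $\Delta$ is the error of nodewise least squares on the true graph. Since $\omega_{jj}=1$ and $j\notin N_j$, both $\mathbf S_j$ and $\mathbf Q_j$ have law $N(0,\Sigma_{N_jN_j}^{-1})$. The columns of $\mathbf Q$ are independent, while those of $\mathbf S$ generally are not.

Weak edges and the prior enter through the set $\mathcal D$ of matrices $D'+D''$ satisfying, for all $j$,
$$|D_j'|\le C\sqrt{t_jL/n},\qquad |\operatorname{supp}D_j'\setminus N_j|\le Ct_j,\qquad \|D''\|_{\max}\le Cpa .$$
Put $\beta=\sup_{D\in\mathcal D}\|D\|$.

**Theorem 1.** *Assume (2) and $C(1)$–$C(3)$. One can construct $Y$, a draw $B$ from (1), $\mathbf S$ and $\mathbf Q$ on one probability space, with $\mathbf Q$ independent of $(Y,\mathbf S)$, so that*
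$$\sqrt n\,\Delta=\mathbf S+R_1,\qquad \sqrt n\,(B-\Omega_*-\Delta)=\mathbf Q+R_2+\sqrt n\,D .$$
*Here $\mathbb P(D\notin\mathcal D)\le C/n$, and for every seminorm*
$$\mathbb E\|R_1\|+\mathbb E\|R_2\|\le C(\Lambda/n)^{1/4}\,w .$$
*The construction does not depend on the seminorm.*

The dimension enters the relative error only through its logarithm. A first consequence is a contraction rate.

**Corollary 1.1.** *Under the same conditions, for every seminorm and $x>0$,*
$$\mathbb E\,\Pi\big(\|B-\Omega_*\|>xw/\sqrt n+\beta\mid Y\big)\le C/x+C/n .$$

Up to constants and an additive $n^{-4}$, the rate is bounded as follows in three familiar norms.

| Norm | Rate |
|---|---|
| Frobenius | $\sqrt{(S^*+L\sum_jt_j)/n}$ |
| $\ell_1$ operator | $\{d+\sqrt{d(1+\bar t)L}\}/\sqrt n$ |
| Spectral, if $\bar tL=O(1)$ | $\sqrt{(d+L)/n}$ |

Taking $N_j=\emptyset$ recovers, for the priors (2), the rates of Zhang, Yao and Ghosh (2021) without their restrictions on $p$ and $S^*$. Strong edges improve those rates. The Gaussian term cannot be improved in any norm.

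**Proposition 1.** *Assume $C(1)$. Let $N_j$ be the neighbourhoods of a graph of degree at most $d$. Let $\Omega_0$ be a unit-diagonal precision matrix supported on this graph, with eigenvalues in $[2k,1/(2k)]$. Let $\mathcal U$ consist of the unit-diagonal precision matrices on the graph that satisfy $C(2)$ and $\|\Omega-\Omega_0\|_{\max}\le C\sqrt{L/n}$. For every seminorm and estimator $\tilde\Omega$,*
$$\sup_{\Omega\in\mathcal U}\mathbb P_\Omega\big(\|\tilde\Omega-\Omega\|\ge cw^s/\sqrt n\big)\ge c .$$

Suppose the edges of $\Omega_0$ exceed a large multiple of $\sqrt{L/n}$, and use the flat slab with $a=0$. Then $\beta=0$ throughout $\mathcal U$. Apply Corollary 1.1 to $A\mapsto\|A^s\|$. It shows that $B^s$ attains the known-graph minimax rate in all norms at once.

For coverage we assume $\bar t\to0$, so that all edges are strong. Select the entries with $\Pi(|B_{ij}|>a\mid Y)>1/2$, and let $\hat B$ maximize the pseudo-likelihood on them. Fix $0<\alpha<1/2$, and let $\hat r$ be the $(1-\alpha)$ quantile of $\|B-\hat B\|$ under (1).

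Call a seminorm *columnwise* if $\|A\|=\max_j\|A_j\|_{(j)}$ for some seminorms $\|\cdot\|_{(j)}$. Examples are $\|\cdot\|_{\ell_1}$, $\|\cdot\|_{\max}$ and the largest Euclidean column norm.

**Theorem 2.** *Assume the conditions of Theorem 1 and $\bar t\to0$. For columnwise seminorms with $w>0$ and $\sqrt{n\Lambda}\,\beta\prec w$,*
$$\liminf_n\mathbb P(\|\hat B-\Omega_*\|\le\hat r)\ge1+\log(1-\alpha).$$
*The bound improves to $1-\alpha$ if $\Lambda^3\prec n$, or if $\hat r$ is multiplied by any fixed factor larger than one.*

At $\alpha=0.05$ the first bound is $0.9487$. For the $\ell_1$ operator norm on a nonempty graph, $w\ge cd$. The conditions on $\bar t$ and $\beta$ then hold for the flat slab if $n\omega_{\min}^2\ge ML$, and for the horseshoe if $n\omega_{\min}^2\succ\Lambda$.

The bound $1-\alpha$ comes from the Gaussian correlation inequality of Royen (2014). Its special case for slabs, Šidák's inequality, was used for graphical models of fixed dimension by Drton and Perlman (2004).

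Other norms can notice the missing dependence, as Section 4 shows. To restore it, put $\hat\Omega=\hat B^s$. Define $\hat{\mathbf S}$ by (3), using the selected graph, $\hat\Omega$, $\hat\Omega^{-1}$ and a fresh $\Xi$. This is well defined with probability tending to one. Let $\tilde r$ be the conditional $(1-\alpha)$ quantile of $\|\hat{\mathbf S}^s\|/\sqrt n$.

**Theorem 3.** *Assume the conditions of Theorem 1 and $\bar t\to0$. For any seminorms with $w^s>0$ and any $0<\epsilon<1$,*
$$\limsup_n\mathbb P\{\|\hat\Omega-\Omega_*\|\le(1-\epsilon)\tilde r\}\le1-\alpha\le\liminf_n\mathbb P\{\|\hat\Omega-\Omega_*\|\le(1+\epsilon)\tilde r\}.$$

Thus the sandwich correction remains valid, to first order in the radius, with far more parameters than observations. One set of simulated matrices serves all norms, including the spectral norm.

## 4 An Illustration with Disjoint Edges

Let the graph consist of $p/2$ disjoint edges with $\omega_{ij}=1/2$. Let $p\succ n\succ L^2$, and use the flat slab with $a=0$. On an edge, $\mathbf S_{ij}$ and $\mathbf S_{ji}$ have variance $3/4$ and correlation $1/2$. Different edges are independent.

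*Credible balls can fail completely.* In probability, $\|\mathbf S^s\|_F^2/p\to9/16$ and $\|\mathbf Q^s\|_F^2/p\to3/8$. By Theorem 1, the Frobenius credible ball of the draws $B^s$ is too small by the factor $\sqrt{3/2}$. Its coverage tends to zero.

*Approximation over convex sets is false.* On an edge, $\mathbb E\,n\Delta_{ij}^2=\frac34\,n/(n-2)$. The means of $n\|\Delta\|_F^2$ and $\|\mathbf S\|_F^2$ therefore differ by order $p/n$, while their standard deviations are $O(\sqrt p)$. For $p\succ n^2$, a Frobenius ball separates the two laws. This is why Theorem 1 is stated as a coupling.

*The full likelihood does not share the property.* Let $\|A\|=|\sum A_{ij}|$, summed over the edges. The quasi-posterior contracts at rate $\sqrt{p/n}$. For the ordinary posterior, small biases accumulate.

**Proposition 2.** *In this example, draw $\Omega$ from the full-likelihood posterior, with the graph and diagonal known and a uniform prior on $(-1,1)$ for each edge. Then $\|\Omega-\Omega_*\|\ge cp/n$ with probability tending to one.*

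## 5 Conclusion and Future Work

Apart from an explicit remainder due to weak edges and the prior, the quasi-posterior has a Gaussian limit in every norm. Its only first-order defect is the independence of its columns. That defect is conservative for columnwise norms and can be corrected for all others.

Several limitations remain. The diagonal is known, and the global scale is fixed rather than given a hyperprior. The coverage results need a minimum signal condition. Without inflation, we reach exactly $1-\alpha$ in Theorem 2 only when $\Lambda^3\prec n$, and we do not know whether $C(1)$ suffices.

## Appendix

Put $\rho=\sqrt{(d+L)/n}$ and $\delta=\sqrt{\Lambda/n}$. We often use that $(Y\Omega_*)_j$ is $N(0,I_n)$ and independent of $Y_{-j}$. A dot denotes the derivative at $Y$ in the direction of an independent copy $Y'$.

**Lemma 1 (Known facts).**

1. *If centred Gaussian vectors satisfy $\operatorname{Cov}G\preceq\operatorname{Cov}G'$, then $\mathbb E\|G\|\le\mathbb E\|G'\|$. Hence $\|A\|\le Cw\|A\|_F$ on $\mathcal V$. The median of $\|G\|$ is at least $\mathbb E\|G\|/3$.*
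2. *If $F(Y)$ is integrable and $F$ is almost surely $C^1$ near the arc $Y\sin\tau+Y'\cos\tau$, then $\mathbb E\|F-\mathbb EF\|\le\frac\pi2\mathbb E\|\dot F\|$.*
3. *$\mathbb E\|\Gamma\|_2\le C\sqrt{d+L}$.*
4. *If $\psi$ is $\kappa$-Lipschitz, the law proportional to $e^\psi\,dN(\mu,V)$ is that of $\mu+V^{1/2}g+\xi$, with $g$ standard normal and $|\xi|\le\kappa\|V\|_2$.*
5. *Fix $C'$. On an event $\mathcal G$ of probability at least $1-e^{-cn}$, both $|Yx|^2$ and $|Y\Omega_*x|^2$ lie in $[kn/2,2n/k]$ for every unit $x$ with at most $C'd$ nonzero entries. Also $\mathbb E\|\hat{\mathcal H}-\mathcal H\|_2\le C\rho$.*

*Proof.* The comparison in (1) is Jensen's inequality. Let $\sigma$ be the largest standard deviation of a linear functional of $G$ dominated by the seminorm. The median is at least $0.67\sigma$, and by the Poincaré inequality it is within $\sigma$ of the mean.

Part (2) is the Maurey–Pisier inequality (Pisier, 1986), obtained by integrating along the arc. Part (3) follows from Theorem 3.1 of Bandeira and van Handel (2016).

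For (4), standardize and use Föllmer's representation of the law as Brownian motion plus drift (Lehec, 2013). The drift is the gradient of the logarithm of a Gaussian convolution of $e^\psi$. It is therefore bounded by the Lipschitz constant.

Part (5) follows from Gaussian singular value bounds (Vershynin, 2010) and a union bound. ∎

Diagonal entries of $\hat{\mathcal H}^{-1}$ are scaled inverse chi-square variables with at least $n-d+1$ degrees of freedom. So every fixed moment of $\|\hat{\mathcal H}^{-1}\|_2+\|Y\|_F$ is polynomial in $m$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $m^Ce^{-cn}\le1/n$ to the mean of any variable bounded by a fixed polynomial in $m$ and these quantities. We use this without further comment.

**Lemma 2 (Linearization).** *Let $\Delta^0=-n^{-1}\mathcal H^{-1}\mathcal P(Y^TY\Omega_*)$. Then $\mathbb E\|\Delta\|_2\le C\rho$, and $\sqrt n\,\mathbb E\|\Delta-\Delta^0\|\le C\rho w$ for every seminorm.*

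*Proof.* Conditioning column $j$ on $Y_{-j}$ shows that $\Delta$, $\Delta^0$ and $Y\Delta$ have mean exactly zero. Lemma 1(2) applies to them because each $(Y_{N_j},Y'_{N_j})$ has full column rank almost surely.

Let $O_i=\{j:i\in N_j\}$, so $|O_i|\le d$. For an $n\times p$ matrix $X$ put $[X]=\max_i\|X_{O_i}\|_2$. Working column by column gives, for $G\in\mathcal V$,
$$\|XG\|_F\le\max_j\|X_{N_j}\|_2\|G\|_F,\qquad \|XG^T\|_F\le[X]\,\|G\|_F .\tag{4}$$

Differentiate the identity $\mathcal P\{Y^TY(\Omega_*+\Delta)\}=0$. For $A\in\mathcal V$ and $G=\hat{\mathcal H}^{-1}A$ we get
$$\langle A,\dot\Delta\rangle=-\tfrac1n\big\langle Y',\;Y(\Omega_*+\Delta)G^T+YG(\Omega_*+\Delta)^T\big\rangle .$$
The same formula holds for $\dot\Delta^0$, with $\Delta$ deleted and $G=\mathcal H^{-1}A$.

Given $Y$, the matrices $\sqrt n\dot\Delta$ and $\sqrt n(\dot\Delta-\dot\Delta^0)$ are centred Gaussian in $\mathcal V$. Let $\sigma^2$ and $\sigma_0^2$ be the largest eigenvalues of their covariances. Put $U=\|\Delta\|_2+n^{-1/2}[Y\Delta]$. On $\mathcal G$, (4) gives
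$$\sigma\le C(1+U),\qquad \sigma_0\le C(\|\hat{\mathcal H}-\mathcal H\|_2+U).\tag{5}$$

We now bound $U$ in terms of $\sigma$. Lemma 1(1)–(3) give $\mathbb E\|\Delta\|_2\le C\rho\,\mathbb E\sigma$. With $\Gamma$ independent of $Y$, they also give
$$\mathbb E[Y\Delta]\le C\,\mathbb E[Y'\Delta]+Cn^{-1/2}\,\mathbb E\big(\sigma\,[Y\Gamma]\big).$$
Each $\Delta_{O_i}$ has rank at most $d$, so the first term is at most $C\sqrt n\,\mathbb E\|\Delta\|_2$.

For the second term, condition on $Y$ and put $s=\max_j\|Y_{N_j}\|_2$. For a unit vector $x$, the Gaussian vector $Y\Gamma x$ has covariance $\sum_jx_j^2Y_{N_j}Y_{N_j}^T$. Its norm is at most $s^2$ and its trace at most $ds^2$. Hence $|Y\Gamma x|\le s(\sqrt d+u)$ except with probability $e^{-u^2/2}$. Take a $1/2$-net of the unit sphere on each $O_i$, with at most $p5^d$ points in all. A union bound shows that $[Y\Gamma]$ has conditional mean at most $Cs\sqrt{d+L}$.

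Together with (5), these bounds give $\mathbb EU\le C\rho(1+\mathbb EU)$. Since $\mathbb EU<\infty$ and $\rho\to0$, we get $\mathbb EU\le C\rho$. Thus $\mathbb E\sigma_0\le C\rho$. Apply Lemma 1(1)–(2) to $\Delta-\Delta^0$ to finish. ∎

The next lemma uses a martingale embedding, as Eldan et al. (2020) did for the Euclidean norm. Controlling the quadratic variation in operator norm makes it work for every norm.

**Lemma 3 (Coupling).** *There is a coupling of $Y$ and $\mathbf S$ such that $\mathbb E\|\sqrt n\Delta^0-\mathbf S\|\le C\delta^{1/2}w$ for every seminorm.*

*Proof.* Write $Y=Z_1\Sigma^{1/2}$, where $Z_\tau$ is a standard $n\times p$ Brownian motion. Put
$$X_\tau=n^{-1/2}\mathcal P(\Sigma^{1/2}Z_\tau^TZ_\tau\Omega_*^{1/2}),\qquad M_A=2(\Sigma^{1/2}A\Omega_*^{1/2})^s .$$
Then $\sqrt n\Delta^0=-\mathcal H^{-1}X_1$. For $A\in\mathcal V$ we have $\operatorname{tr}M_A=2\operatorname{tr}A=0$. Itô's formula therefore gives
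$$d\langle A,X_\tau\rangle=n^{-1/2}\langle Z_\tau M_A,dZ_\tau\rangle .$$
So $X$ is a martingale whose quadratic variation has density $K_\tau$, where $\langle A,K_\tau A\rangle=\|Z_\tau M_A\|_F^2/n$. Note that $K_\tau$ has the law of $\tau K_1$. The mean $K=\mathbb EK_1$ satisfies $\langle A,KA\rangle=\|M_A\|_F^2\le C\|A\|_F^2$.

The operator $K_1$ is an average of $n$ independent positive operators with quadratic forms $|M_Az|^2$, where $z\sim N(0,I_p)$. With $y=\Sigma^{1/2}z$ and $e=\Omega_*^{1/2}z$,
$$|M_Az|^2\le\tfrac2k\big(|Ae|^2+|A^Ty|^2\big)\le\tfrac2k\big(\max_i|e_{O_i}|^2+\max_j|y_{N_j}|^2\big)\|A\|_F^2 .$$
For any fixed $b$, each summand thus has norm at most $R=C_b(d+L)$, except with probability $m^{-b}$. Replace larger summands by zero. This changes their mean by at most $m^{C-b/2}$, and their second moment is then at most $RK$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) now applies in dimension at most $p^2$. The truncated average deviates from its mean by more than $x$ with probability at most $2p^2\exp\{-cnx^2/(R+Rx)\}$. Hence $\mathbb P(\|K_1-K\|_2>C\delta)$ is below any prescribed power of $1/m$ when $C$ is large. By Cauchy–Schwarz we can choose $C$ so that
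$$p^2\,\mathbb E\big(\|K_1-K\|_2\,;\ \|K_1-K\|_2>C\delta\big)\le1/n .\tag{6}$$

On an enlarged space, martingale representation gives $X_1=\int_0^1K_\tau^{1/2}dW_\tau$, with $W$ a standard Brownian motion in $\mathcal V$. The Gaussian matrix $G=\int_0^1(\tau K)^{1/2}dW_\tau$ has covariance $K/2$, as does $\mathcal P(\Sigma^{1/2}\Xi\Omega_*^{1/2})$. We may therefore set $\mathbf S=-\mathcal H^{-1}G$.

Now $X_1-G=\int H_\tau dW_\tau$, where $H_\tau=K_\tau^{1/2}-(\tau K)^{1/2}$. Operator monotonicity of the square root gives $\|H_\tau\|_2^2\le\|K_\tau-\tau K\|_2$. Split $H=H'+H''$, with $H'_\tau=H_\tau1\{\|H_\tau\|_2^2\le C\delta\}$.

Take an independent Brownian motion $W'$. Adding $\int(C\delta I-H_\tau'^2)^{1/2}dW'_\tau$ to $\int H'dW$ produces exactly the law of $\sqrt{C\delta}\,\Gamma$. The added term has mean zero given $(Z,W)$. So Jensen's inequality gives $\mathbb E\|\int H'dW\|\le\sqrt{C\delta}\,w$. By (6) and Lemma 1(1), $\mathbb E\|\int H''dW\|\le Cw/\sqrt n$.

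Apply these two bounds to the seminorm $A\mapsto\|\mathcal H^{-1}A\|$, whose Gaussian mean is at most $w/k$. ∎

**Lemma 4 (Column posteriors).** *There are an event $\mathcal E\subset\mathcal G$, determined by $Y$ and of probability at least $1-C/n$, and a coupling with $\Gamma$ independent of $Y$, with the following property. On $\mathcal E$, with conditional probability at least $1-C/n$,*
$$B-\Omega_*-\Delta-n^{-1/2}\hat{\mathcal H}^{-1/2}\Gamma\in\mathcal D .$$
*If $\bar t\to0$, then $\hat B=\Omega_*+\Delta$ on $\mathcal E$.*

*Proof.* Fix $j$ and write $N=N_j$, $t=t_j$, $X=Y_{-j}$ and $\varepsilon=-(Y\Omega_*)_j$. Let $\theta,\theta^*$ be the off-diagonal parts of column $j$ of $B,\Omega_*$. Note that $|\theta_i^*|<1$. The likelihood is $\exp\{-\frac12|\varepsilon-X(\theta-\theta^*)|^2\}$. Let $P_T$ project onto the span of $X_T$. Constants in this proof do not depend on $M$.

*Step 1: the event.* Condition on $X$ and use Gaussian tails and $\mathbb P(\chi_r^2>x)\le2^{r/2}e^{-x/4}$. With probability at least $1-C/n$, the event $\mathcal G$ holds and, for all $j$ and $T$,
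$$|\varepsilon|^2\le2n,\quad |X^T\varepsilon|_\infty\le C\sqrt{nL},\quad |\Delta_j|_\infty\le C\sqrt{L/n},\quad |(P_{N\cup T}-P_N)\varepsilon|^2\le20|T|L .\tag{7}$$

Consider the $\theta$ that are within $2n^{-1/2}$ of $\theta^*$ in each nonzero coordinate and within $a$ elsewhere. They have prior mass at least $m^{-Cd}$ by (2). They have likelihood ratio at least $m^{-Cd}$ by (7) and the definition of $\mathcal G$.

The $\theta$ with more than $C_0d$ coordinates exceeding $a$ in modulus have prior mass at most $m^{-24C_0d}$. The likelihood ratio has mean one. So for large $C_0$, Markov's inequality shows that their posterior mass is at most $m^{-2}$ in every column, outside a further event of probability $C/n$. These properties define $\mathcal E$, with $C'=C_0+1$ in Lemma 1(5).

*Step 2: separating the strong coordinates.* Write $\theta=(\theta_N,\phi)$, and let $h=\phi-\phi^*$, extended by zero on $N$. Put
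$$V=(X_N^TX_N)^{-1},\quad b=VX_N^TXh,\quad v=(I-P_N)Xh,\quad \mu_0=\theta_N^*+\Delta_j,\quad \mu=\mu_0-b .$$
With $f_\mu$ the $N(\mu,V)$ density, the posterior is proportional to
$$e^{\langle\varepsilon,v\rangle-|v|^2/2}f_\mu(\theta_N)\,\pi(d\theta_N)\,\pi(d\phi).\tag{8}$$

Let $r$ count the coordinates with $\phi_i^*=0$ and $|\phi_i|>a$. By Step 1 we may restrict to $r\le C_0d$. Let $T$ consist of these coordinates and the weak edges, so $|T|\le r+t$. Split $h=h'+h''$, with $h'$ its restriction to $T$, and split $b$ and $v$ accordingly. Put $z=|v'|^2$.

The vectors $h'$ and $b'$ have disjoint supports, and $v'=X(h'-b')$. On $\mathcal G$ it follows that
$$n(|h'|^2+|b'|^2)\le Cz,\qquad |b''|\le Cpa,\qquad |v''|\le C\sqrt n\,pa .\tag{9}$$
By (7), $|\langle\varepsilon,v'\rangle|\le20|T|L+z/4$. Therefore
$$\langle\varepsilon,v\rangle-|v|^2/2\le20(r+t)L-z/5+C .\tag{10}$$

*Step 3: a surrogate posterior.* For $i\in N$, let $I_i$ be the closed interval between $\theta_i^*/2$ and $3\theta_i^*/2$, and let $I=\prod I_i$. Put $\psi(x)=\sum_{i\in N}\log\pi(\bar x_i)$, where $\bar x_i$ is the point of $I_i$ nearest to $x_i$. By (2) and $C(3)$, $\psi$ is Lipschitz with constant $\kappa=2\sqrt{ntL}$. With $Z(\mu)=\int e^\psi f_\mu$, (9) gives
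$$|\log\{Z(\mu)/Z(\mu_0)\}|\le\kappa|b|\le z/40+CtL+C .\tag{11}$$

Let $\nu$ be (8), restricted to $r\le C_0d$ and divided by $Z(\mu_0)$. Define $\tilde\nu$ in the same way, with $e^\psi d\theta_N$ replacing $\pi(d\theta_N)$. The two measures agree on $\{\theta_N\in I\}$.

By (10) and (11), the $\phi$-marginal of $\tilde\nu$ is bounded by
$$Cm^{20r+Ct}e^{-z/8}\,\pi(d\phi).\tag{12}$$
Its total mass is at least $cm^{-Ct}$. To see this, keep the weak coordinates within $2n^{-1/2}$ of the truth and the null ones within $a$. This set has prior mass at least $cm^{-Ct}$, and on it $r=0$ and $z\le Ct$.

For integers $r_0\ge0$, (2) gives $\int_{r\ge r_0}m^{20r}\pi(d\phi)\le2m^{-4r_0}$. So for a large $C_2\ge1$, the normalized $\tilde\nu$ gives mass at most $Cm^{-3}$ to $\{r>C_2t\}$.

If $t<1/C_2$, then $r\le C_2t$ forces $T=\emptyset$ and $z=0$. Otherwise (12) gives mass at most $Cm^{-3}$ to $\{z>C_3tL\}$ for a large $C_3$.

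Apply Lemma 1(4) conditionally on $\phi$. A draw from the normalized $\tilde\nu$ can be written as
$$\theta-\theta^*=\Delta_j+V^{1/2}g+(h'-b'+\xi)+(h''-b''),\qquad |\xi|\le C\sqrt{tL/n},\tag{13}$$
with $g$ standard normal. By (9), with probability at least $1-Cm^{-3}$ the two brackets satisfy the requirements on $D_j'$ and $D_j''$. With the same probability, $|\theta_N-\theta_N^*|_\infty\le C\sqrt{(1+t)L/n}$. For large $M$ this implies $\theta_N\in I$.

*Step 4: the true posterior also lives on $I$.* Fix $\phi$ and a nonempty $J\subset N$. Consider the $x$ whose coordinates leave their intervals exactly on $J$. By (2), their mass under $f_\mu(x)\pi(dx)$ is at most
$$m^{c_0|J|}\sup_{x_J}f_{\mu,J}(x_J)\,\mathbb E_\mu(e^\psi\mid x_J).\tag{14}$$
Here $f_{\mu,J}$ is the marginal density, and the supremum is over $x_i\notin I_i$ for all $i\in J$.

Put $u^2=n|x_J-\mu_J|^2$. The eigenvalues of $nV$ lie in $[c,C]$, so $f_{\mu,J}(x_J)\le(Cn)^{|J|/2}e^{-cu^2}$.

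Split a $N(0,V)$ vector into its regression on the coordinates $J$ and an independent residual. The regression part has mean length at most $C\sqrt{|J|/n}$. Conditioning on $x_J$ fixes it at a vector of length at most $Cu/\sqrt n$. The Lipschitz property and Jensen's inequality give
$$\mathbb E_\mu(e^\psi\mid x_J)\le Z(\mu)\exp\{C\sqrt{tL}\,(u+\sqrt{|J|})\}.$$
So (14) is at most $Z(\mu)m^{C(|J|+t)}\sup e^{-c'u^2}$, and we may decrease $c'>0$ freely.

By $C(3)$, (7) and (9), for large $M$ we have $u^2\ge M|J|(1+t)L/32-Cz-C$. Take $c'$ small and sum over $J$. The mass outside $I$ for this $\phi$ is at most
$$CZ(\mu)\,e^{z/16}\,m^{(C-cM)(1+t)}.$$
Integrating with (12) gives $\nu(\theta_N\notin I)\le Cm^{(C-cM)(1+t)}$. For large $M$, this is at most $m^{-3}$ times the mass of $\tilde\nu$.

The column posterior is therefore within $Cm^{-2}$ of the normalized $\tilde\nu$ in total variation. Couple them maximally, independently over columns, and take $\Gamma_j=g$ from (13). Off $\mathcal E$, draw $\Gamma$ independently. Its conditional law is always standard normal, so it is independent of $Y$.

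Finally suppose $\bar t<1/C_2$. On $\mathcal E$, with posterior probability tending to one, the off-diagonal entries exceeding $a$ in modulus are exactly the true edges. Hence $\hat B=\Omega_*+\Delta$. ∎

**Lemma 5 (Columnwise seminorms).** *Let $\|\cdot\|$ be columnwise and $r>0$.*

1. *Let $G$ be centred Gaussian in $\mathcal V$ with independent columns. The distribution function $F$ of $\|G\|$ satisfies $rF'(r)\le C\sqrt\Lambda$.*
2. *Let $\hat\alpha_j(r)=\mathbb P\{\|(\hat{\mathcal H}^{-1/2}\Gamma)_j\|_{(j)}>r\mid Y\}$ and $\hat A=\sum_j\hat\alpha_j$. If $\mathbb E\hat A(r)\le1$, then $\mathbb E|\hat A(r)-\mathbb E\hat A(r)|\le CL/\sqrt n$.*

*Proof.* (1) Write $G_j$ as a linear image of a standard normal $g\in\mathbb R^d$. Let $\alpha_j(r)=\mathbb P(\|G_j\|_{(j)}>r)$. Differentiating the rescaled density and using chi-square tails gives
$$-r\alpha_j'(r)=\mathbb E\big(|g|^2-d\,;\ \|G_j\|_{(j)}>r\big)\le C\sqrt\Lambda\,\alpha_j+m^{-2}.$$
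Now differentiate $F=\prod_j(1-\alpha_j)$ and use $\sum_j\alpha_j\prod_{i\ne j}(1-\alpha_i)\le1$.

(2) Let $W=Y_{N_j}^TY_{N_j}/n$. Then $\hat\alpha_j$ is the $N(0,W^{-1})$ probability of a fixed set. Perturb $Y$ in a direction of unit Frobenius norm, and let $W'$ be the derivative of $W$. The derivative of the log density is $-\frac12(g^TUg-\operatorname{tr}U)$, where $g$ is standard normal and
$$U=W^{-1/2}W'W^{-1/2},\qquad \|U\|_F\le2(\|W^{-1}\|_2/n)^{1/2}.$$
This quadratic form has subexponential norm at most $C\|U\|_F$. Its integral over a set of probability $\hat\alpha_j$ is thus at most
$$C\|U\|_F\,\hat\alpha_j\log(e/\hat\alpha_j)\le CL\|U\|_F(\hat\alpha_j+m^{-2})$$
in modulus. On $\mathcal G$ we get $\|\nabla_Y\hat A\|_F\le CLn^{-1/2}(\hat A+1)$. Apply Lemma 1(2). ∎

*Proof (Theorem 1 and Corollary 1.1).* Join the couplings of Lemmas 3 and 4, conditionally independently given $Y$. Then $\Gamma$ is independent of $(Y,\mathbf S)$. Lemmas 2 and 3 bound $R_1$. For $R_2=(\hat{\mathcal H}^{-1/2}-\mathcal H^{-1/2})\Gamma$, parts (1) and (5) of Lemma 1 give $\mathbb E\|R_2\|\le C\rho w$.

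The covariances of $\mathbf S$ and $\mathbf Q$ are bounded, so $\mathbb E\|\mathbf S\|+\mathbb E\|\mathbf Q\|\le Cw$. Markov's inequality gives the corollary.

In the three rows of the table, $w$ is at most $\sqrt{S^*}$, $d+\sqrt{2dL}$ and $C\sqrt{d+L}$. Each $D_j'$ has at most $Cd$ nonzero entries. In the last row $\bar t\to0$, so $D'\in\mathcal V$ and $\|D'\|_2\le\sqrt d\max_j|D_j'|$. ∎

*Proof (Proposition 1).* We combine the integration by parts of the van Trees inequality (Gill and Levit, 1995) with heat-flow smoothing as in Ledoux (1994). Write $\Omega=\Omega_0+x/\sqrt n$, with $x$ in the symmetric part of $\mathcal V$. On that space $\Gamma^s$ is standard Gaussian.

The set $K=\{\|x\|_{\max}\le C\sqrt L,\ \|x\|_2\le C\sqrt{d+L}\}$ has Gaussian measure at least $1/2$. Give $x$ the prior density proportional to $\chi(x)e^{-\|x\|_F^2/2}$, where $\chi=\{1-\operatorname{dist}_F(x,K)\}_+$. This prior is supported in $\mathcal U$. The score of the joint density of $(x,Y)$ is
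$$J=-x+\nabla\log\chi-\tfrac1{2\sqrt n}\mathcal P(Y^TY-n\Omega^{-1}).$$
Lemma 1(1) bounds the mean seminorms of the first two terms by $Cw^s$. Lemma 1(2) and (4) do the same for the third. So $\mathbb E\|J\|\le C_4w^s$.

Let $\tilde x=\sqrt n(\tilde\Omega-\Omega_0)$ and $f=\min(\|\cdot\|,\lambda w^s)$, with $\lambda>0$. Put $u(\tau)=\mathbb Ef(x+\sqrt\tau\,\Gamma^s-\tilde x)$, with $\Gamma$ independent of $(x,Y)$. Every Gaussian smoothing of $f$ has derivative at most $\|J\|$ in modulus in direction $J$. The heat equation and integration by parts in $x$ give $u'(\tau)\le C_4w^s/2$.

Anderson's inequality and the median bound give $u(\lambda^2)\ge\lambda w^s/6$. With $\lambda=1/(6C_4)$ we get $u(0)\ge\lambda w^s/12$. Since $f\le\lambda w^s$, it follows that $\|x-\tilde x\|\ge\lambda w^s/24$ with probability at least $1/24$. ∎

*Proof (Theorem 2).* Let $\hat F=\prod_j(1-\hat\alpha_j)$. On $\mathcal E$, Lemma 4 gives $\hat F(\sqrt n(\hat r+\beta))\ge1-\alpha-C/n$. The median bound then gives $\sqrt n(\hat r+\beta)\ge cw$. Since $\sqrt{n\Lambda}\beta\prec w$, Lemma 5(1) yields $\hat F(\sqrt n\hat r)\ge1-\alpha-o(1)$. As $\hat F\le e^{-\hat A}$,
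$$\hat A(\sqrt n\hat r)\le\alpha^*+o(1),\qquad \alpha^*=-\log(1-\alpha)<1 .$$

Given $Y_{-j}$, the vector $\sqrt n\Delta_j$ has exactly the law of $(\hat{\mathcal H}^{-1/2}\Gamma)_j$. Hence
$$\mathbb E\hat A(r)=\sum_j\mathbb P(\sqrt n\|\Delta_j\|_{(j)}>r).$$
This function is continuous on $(0,\infty)$ and decreases from at least one to zero. For small $\epsilon>0$, choose $r_0$ with $\mathbb E\hat A(r_0)=\alpha^*+\epsilon$. By Lemma 5(2) and monotonicity, $\sqrt n\hat r>r_0$ with probability tending to one. A union bound makes the noncoverage at most $\alpha^*+\epsilon+o(1)$. This proves the first claim.

For the other claims, choose $\eta\to0$ with $\eta\succ\delta^{1/2}+\sqrt n\beta/w$. By Theorem 1, with probability tending to one,
$$\big|\sqrt n\|B-\hat B\|-\|\mathbf Q\|\big|\le\eta w,\qquad \big|\sqrt n\|\hat B-\Omega_*\|-\|\mathbf S\|\big|\le\eta w .$$
By Markov's inequality there is $\gamma\to0$ such that, with probability tending to one, the first bound fails with conditional probability at most $\gamma$ given $Y$.

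Let $q$ be the $(1-\alpha-\gamma)$ quantile of $\|\mathbf Q\|$, so that $q\ge cw$. Since $\mathbf Q$ is independent of $Y$, we get $\sqrt n\hat r\ge q-\eta w$ with probability tending to one. For fixed $\lambda\ge1$, the ball of radius $\lambda\hat r$ therefore has coverage at least
$$\mathbb P\{\|\mathbf S\|\le\lambda q-(1+\lambda)\eta w\}-o(1).\tag{15}$$

Royen's theorem says that a centred Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Since $\mathbf S_j$ and $\mathbf Q_j$ have the same law,
$$\mathbb P(\|\mathbf S\|\le r)\ge\prod_j\mathbb P(\|\mathbf S_j\|_{(j)}\le r)=\mathbb P(\|\mathbf Q\|\le r).$$

If $\lambda>1$, the threshold in (15) eventually exceeds $q$, and the claim follows. If $\lambda=1$ and $\Lambda^3\prec n$, we may take $\eta\prec\Lambda^{-1/2}$. By Lemma 5(1), replacing $q$ by $q-2\eta w$ then costs $O(\eta\sqrt\Lambda)=o(1)$. ∎

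*Proof (Theorem 3).* Let $A\in\mathcal V$ be symmetric. The covariance of $\langle A,\mathbf S\rangle$ with $\langle\Sigma^{1/2}A\Sigma^{1/2},\Xi\rangle$ is
$$2\langle\mathcal H^{-1}A,\Sigma A\rangle=2\|A\|_F^2 .$$
The second variable has variance at most $2\|A\|_F^2/k^2$. Thus $\operatorname{Var}\langle A,\mathbf S\rangle\ge2k^2\|A\|_F^2$. By Lemma 1(1), the median of $\|\mathbf S^s\|$ is at least $cw^s$.

By Lemmas 2 and 4, $\|\hat\Omega-\Omega_*\|_2\to0$ in probability, and the selected graph is correct with probability tending to one. Near $\Omega_*$, the linear map $\Xi\mapsto\mathbf S$ in (3) is a Lipschitz function of the precision matrix, in operator norm.

Let $\mathbf S'$ be built from $\Omega_*$ and the same fresh $\Xi$ as $\hat{\mathbf S}$. With probability tending to one, Lemma 1(1) gives
$$\mathbb E\big(\|(\hat{\mathbf S}-\mathbf S')^s\|\mid Y\big)\le C\|\hat\Omega-\Omega_*\|_2\,w^s .$$

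Write $q_u$ for the $u$ quantile of $\|\mathbf S^s\|$. The last display and Theorem 1 give some $\eta\to0$ such that, with probability tending to one,
$$q_{1-\alpha-\eta}-\eta w^s\le\sqrt n\,\tilde r\le q_{1-\alpha+\eta}+\eta w^s,\qquad \big|\sqrt n\|\hat\Omega-\Omega_*\|-\|\mathbf S^s\|\big|\le\eta w^s .$$
Both quantiles are at least $cw^s$, so the factors $1\pm\epsilon$ absorb the terms $\eta w^s$. The larger ball has coverage at least $\mathbb P(\|\mathbf S^s\|\le q_{1-\alpha-\eta})-o(1)$. The smaller has coverage at most $\mathbb P(\|\mathbf S^s\|<q_{1-\alpha+\eta})+o(1)$. ∎

*Proof (Proposition 2).* The posterior factorizes over edges. On edge $(i,j)$ its density is proportional to $(1-\theta^2)^{n/2}e^{nT\theta}$, where $T=-Y_i^TY_j/n$ has mean $2/3$. Integration by parts gives
$$\mathbb E\{\theta/(1-\theta^2)\mid Y\}=T .\tag{16}$$

With $x=\theta-1/2$, we have the identity
$$\frac{\theta}{1-\theta^2}-\frac23=\frac{20}9x+x^2\Big\{\frac2{1-\theta}-\frac2{9(1+\theta)}\Big\}.$$
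The expression in braces is at least $8/9$ for $\theta\ge-1/2$. Averaging over the data and the draw gives
$$\mathbb Ex\le-\tfrac25\mathbb Ex^2+C\,\mathbb E\{(1+\theta)^{-1};\ \theta<-\tfrac12\}.$$

The last term is exponentially small in $n$. When $T\ge0$, its conditional value is at most $C\sqrt n(3/4)^{n/2}$, by comparison with the posterior mass of $[0,1]$. The event $T<0$ has probability at most $e^{-cn}$. On it, $\mathbb E\{(1-\theta)^{-1}\mid Y\}$ is at most its bounded value at $T=0$. So (16) gives $\mathbb E\{(1+\theta)^{-1}\mid Y\}\le C+2|T|$ there.

The one-dimensional Bernstein–von Mises theorem and Fatou's lemma give $v:=\mathbb Ex^2\ge c/n$. Hence $\mathbb Ex\le-cv$. The sum of the $p/2$ independent errors has mean at most $-cpv$ and variance at most $pv$. Since $pv\ge cp/n\to\infty$, Chebyshev's inequality finishes the proof. ∎
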